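\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\A}{\mathbf{A}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Tor}{Tor}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\fd}{fd}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\per}{per}
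\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Injective and flat dimensions of function modules on arbitrary open sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When an open set $\Omega\subset\RR^n$ is convex, $\cD(\Omega)$ and $\cE'(\Omega)$ are flat over $\A=\CC[\partial_1,\dots,\partial_n]$ and their duals are injective. We determine the corresponding homological dimensions for every open set. The flat dimension of $\cD(\Omega)$ and of $\cE'(\Omega)$ is the largest $i$ such that $H_i(\Omega\cap\Pi;\CC)\neq0$ for some half-space $\Pi$. The injective dimension of $\cD'(\Omega)$ and of $\cE(\Omega)$ is the largest $i$ such that $H_i(\Omega,\Omega\cap\Pi;\CC)\neq0$ for some $\Pi$. This gives a necessary and sufficient condition for the Fundamental Principle to hold beyond any prescribed degree, and the condition is local on the boundary. It also gives the exact link between injectivity and flatness for these modules, with no closed range hypothesis.
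\end{abstract}

\sloppy

\section{Introduction}

Let $\Omega\subset\RR^n$ be open and let $\A=\CC[\partial_1,\dots,\partial_n]$. If $\Omega$ is convex, the Fundamental Principle of Ehrenpreis \cite{Ehrenpreis}, Malgrange \cite{Malgrange} and Palamodov \cite{Palamodov} shows that the $\A$-modules $\cD'(\Omega)$, $\cE(\Omega)$ are injective and that $\cD(\Omega)$, $\cE'(\Omega)$ are flat. Injectivity fails as soon as a component of $\Omega$ is not convex (\cite{Hormander}, \S10.8). The failure is measured by the \emph{injective dimension} $\id$, which is the least $m$ such that the compatibility complex of every system with constant coefficients is exact on $\Omega$ in all degrees $>m$. The \emph{flat dimension} $\fd$ plays the same role for compact supports.

Upper bounds of Andreotti--Grauert type are due to Palamodov (\cite{Palamodov}, Ch.~VII) and, for hyperfunctions, to Kawai \cite{Kawai}. They concern \emph{completely $k$-convex} sets, which carry an exhaustion function whose Hessian has sufficiently many positive eigenvalues. To our knowledge, no necessary and sufficient condition was known in intermediate degrees, and the open sets for which $\cD(\Omega)$ is flat had not been described.

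The link between the two dimensions was studied by Bourl\`es \cite{Bourles}. For a dual pair of modules $(E,E')$ satisfying a closed range condition $(\mathcal K)$, he proved that $E$ is flat if $E'$ is injective, and that $E'$ is \emph{$1$-injective} (that is, $\id E'\le1$) if $E$ is flat. A flat module with a non-injective dual was given by Shankar (see \cite{Shankar}). The pair $(\cD(\Omega),\cD'(\Omega))$ does not always satisfy $(\mathcal K)$.

We prove that, for every nonempty open set $\Omega$,
\begin{align*}
\fd\cD(\Omega)=\fd\cE'(\Omega)&=\max\{i: H_i(\Omega\cap\Pi;\CC)\ne0\text{ for some }\Pi\},\\
\id\cD'(\Omega)=\id\cE(\Omega)&=\max\{i: H_i(\Omega,\Omega\cap\Pi;\CC)\ne0\text{ for some }\Pi\},
\end{align*}
where $\Pi$ ranges over the open half-spaces, $\emptyset$ and $\RR^n$ included (Theorems \ref{th-flat} and \ref{th-main}). In particular, $\cD(\Omega)$ is flat if and only if $\cD'(\Omega)$ is $1$-injective and $H_1(\Omega;\CC)=0$. Exhaustion functions cannot yield these formulas (Example \ref{ex-reisner}). The proof rests instead on a vanishing theorem for the tensor product of two arbitrary complexes of sheaves on $\RR^n$ (Theorem \ref{th-tensor}).

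\section{Preliminaries}

\begin{notation}
Throughout, $X=\RR^n$ $(n\ge1)$ and $\Omega$ is a nonempty open subset of $X$. Homology and cohomology have complex coefficients unless others are indicated. A \emph{half-space} of a real affine space is a set $\{\ell<0\}$, where $\ell$ is an affine function, possibly constant.
\end{notation}

As in \cite{Bourles}, $\A$ acts on the left on $\cD'(\Omega)$ and $\cE(\Omega)$, and on the right on $\cD(\Omega)$ and $\cE'(\Omega)$ by $\varphi\,a=a(-\partial)\varphi$. For $P\in\A^{s\times r}$, the map $\bullet P:v\mapsto vP$ on rows is then the transpose of the map $P\bullet:f\mapsto Pf$ on columns.

\begin{definition}
The integer $p(\Omega)$ is the largest $i$ such that $H_i(\Omega\cap\Pi)\ne0$ for some half-space $\Pi$. The integer $q(\Omega)$ is the largest $i$ such that $H_i(\Omega,\Omega\cap\Pi)\ne0$ for some half-space $\Pi$.
\end{definition}

Homological conditions of this kind, and their relation to curvature, appear in Gromov's discussion of $k$-convexity \cite{Gromov}.

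\begin{lemma}\label{lem-pq}
Let $q=q(\Omega)$. Then $p(\Omega)=q$ if $H_q(\Omega)\neq0$, and $p(\Omega)=q-1$ otherwise.
\end{lemma}

\begin{proof}
By the exact sequence of a pair, $H_i(\Omega\cap\Pi)$ embeds in $H_i(\Omega)$ for $i\ge q$. Also $H_i(\Omega)=H_i(\Omega,\emptyset)=0$ for $i>q$. So $p(\Omega)\le q$, with equality exactly when $H_q(\Omega)\ne0$. The same sequence gives $q\le p(\Omega)+1$.
\end{proof}

We use the following classical forms of the Fundamental Principle (\cite{Malgrange}; \cite{Palamodov}, Ch.~VI and VII; for (iii) see also \cite{Ehrenpreis} and \cite{Bjork}, Ch.~8). The support function of a compact convex set $K$ is denoted by $h_K$.

\begin{lemma}\label{lem-classical}
Let $U\subset X$ be open and convex, let $E$ be $\cD(U)$ or $\cE'(U)$, and let $P\in\A^{s\times r}$.\newline
(i) The module $E$ is flat.\newline
(ii) A row $\varphi\in E^{1\times r}$ belongs to $E^{1\times s}P$ if and only if $\langle\varphi,f\rangle=0$ for all $f\in\cE(X)^r$ such that $Pf=0$.\newline
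(iii) There are finitely many algebraic sets $Z_\alpha\subset\CC^n$ and columns of polynomials $b_\alpha(x,\zeta)$, depending only on $P$, with the following properties. For $\zeta\in Z_\alpha$, the function $e_{\alpha,\zeta}(x)=b_\alpha(x,\zeta)e^{x\cdot\zeta}$ is annihilated by $P$. If $f\in\cE(U)^r$, $Pf=0$, and $K\subset U$ is compact and convex, then in the interior of $K$
\[
f=\sum_\alpha\int_{Z_\alpha}e_{\alpha,\zeta}\,d\mu_\alpha(\zeta),
\]
where the $\mu_\alpha$ are measures such that $\int(1+|\zeta|)^Ne^{h_K(\re\zeta)}d|\mu_\alpha|<\infty$ for all $N$.
\end{lemma}

We also need a consequence concerning singular supports.

\begin{lemma}\label{lem-smoothing}
Let $U$ and $P$ be as above, and write $\equiv$ for congruence modulo $\cE'(X)^{1\times s}P$. If $\varphi\in\cE'(U)^{1\times r}$ and $\varphi\equiv\psi$ for some $\psi\in\cD(X)^{1\times r}$, then $\varphi\equiv\theta$ for some $\theta\in\cD(U)^{1\times r}$.
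\end{lemma}

\begin{proof}
We may assume $\varphi\neq0$. Let $K$ be the convex hull of $\supp\varphi$ and $K_t$ its closed $t$-neighbourhood. Choose $0<\varepsilon<R$ with $K_{4\varepsilon}\subset U$ and $\supp\psi\subset K_R$. For $a\in\A$ and $\zeta\in Z_\alpha$ we have $\langle\varphi a,e_{\alpha,\zeta}\rangle=\langle\psi a,e_{\alpha,\zeta}\rangle$. By the Paley--Wiener estimates, the left side is $O((1+|\zeta|)^{m_a}e^{h_K(\re\zeta)})$ for some $m_a$, and the right side is $O((1+|\zeta|)^{-N}e^{h_{K_R}(\re\zeta)})$ for every $N$. Take the geometric mean with weights $1-\varepsilon/R$ and $\varepsilon/R$, with $N$ large. This gives constants $C_a>0$ such that
\[
|\langle\varphi a,e_{\alpha,\zeta}\rangle|\le C_a\,e^{h_{K_\varepsilon}(\re\zeta)}\qquad(\zeta\in Z_\alpha).
\]

Let $W$ be the interior of $K_{2\varepsilon}$. By Lemma \ref{lem-classical}(iii), the functionals $\varphi a/C_a$ $(a\in\A)$ are pointwise bounded on the Fr\'echet space $\ker(P\bullet)\subset\cE(W)^r$, hence equicontinuous. By the Hahn--Banach theorem and Lemma \ref{lem-classical}(ii), there is an integer $m$, independent of $a$, such that $\varphi a\equiv g_a$ for some $g_a\in\cE'(W)^{1\times r}$ of order $\le m$.

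For large $N$, cut off the radial fundamental solution of $\Delta^N$ to obtain $\delta=\Delta^NE_N+\rho_N$, where $E_N\in C^{2N-n-1}$, $\rho_N\in C^\infty$, and both are supported in $\{|x|\le\varepsilon\}$. Then $\varphi\equiv E_N*g_{\Delta^N}+\rho_N*\varphi$. So for each $k\ge0$ there is $\varphi_k\equiv\varphi$ of class $C^k$, supported in $K_{3\varepsilon}$.

Put $\eta_k=\varphi_{k+1}-\varphi_k\equiv0$. A suitable regularization $\eta_k'$ of $\eta_k$ is supported in $K_{4\varepsilon}$ and satisfies $\eta'_k\equiv0$ and $\|\eta_k-\eta'_k\|_{C^k}\le2^{-k}$. The row
\[
\theta=\varphi_k-\sum_{j<k}\eta'_j+\sum_{j\ge k}(\eta_j-\eta'_j)
\]
is of class $C^k$ and does not depend on $k$. Hence $\theta\in\cD(U)^{1\times r}$, and $\theta\equiv\varphi$ by Lemma \ref{lem-classical}(ii).
\end{proof}

\begin{notation}
The letter $\cF$ denotes one of the four sheaves $\cE$, $\cD'$, $\cC=\cD'/\cE$ and $\cC^{\NN}$ on $X$. For $W$ open, $\cF_c(W)$ is the right $\A$-module of sections with compact support in $W$. The letter $M$ denotes a finitely generated $\A$-module.
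\end{notation}

The first three sheaves give $\cD(W)$, $\cE'(W)$ and $\cE'(W)/\cD(W)$. The fourth gives the sequences in $\cC_c(W)$ whose supports lie in a common compact subset of $W$; it will provide uniform control of singular supports. All four sheaves are modules over $\cE$, hence soft.

\begin{lemma}\label{lem-convex}
(i) If $U$ is open and convex, then $\cF_c(U)$ is flat and $\cF_c(U)\otimes_\A M\to\cF_c(X)\otimes_\A M$ is injective.\newline
(ii) The natural map $(\cC^\NN)_c(X)\otimes_\A M\to(\cC_c(X)\otimes_\A M)^\NN$ is injective.
\end{lemma}

\begin{proof}
For $\cE$ and $\cD'$, (i) is Lemma \ref{lem-classical}(i),(ii). By Lemma \ref{lem-classical}(ii), the map $\cD(U)\otimes_\A M\to\cE'(U)\otimes_\A M$ is also injective. So $\Tor_1^\A(\cC_c(U),M)=0$, and $\cC_c(U)$ is flat. The injectivity in (i) for $\cC$ follows from Lemmas \ref{lem-smoothing} and \ref{lem-classical}(ii).

Each assertion about $\cC^\NN$ amounts to solving a sequence of equations $v_\nu P=u_\nu$ with all $v_\nu$ supported in one compact subset of $U$ (with $U=X$ for (ii)). The $u_\nu$ are supported in one convex open set $U'\Subset U$. By (i) for $\cC$, each equation can be solved over $\cC_c(U')$.
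\end{proof}

\section{Half-spaces and tensor products}

For a finite-dimensional real affine space $Y$, let $D^b(Y)$ be the bounded derived category of sheaves of $\CC$-vector spaces on $Y$. No constructibility is assumed. For $S$ locally closed, $\CC_S$ is the constant sheaf on $S$ extended by zero. We use the standard properties of cohomology with compact supports (\cite{KS}, Ch.~II and III): the exact sequence of an open set and its complement, compatibility with directed unions of open sets, base change, the projection and K\"unneth formulas, and Poincar\'e--Verdier duality. In particular,
\begin{equation}\label{eq-poincare}
H^{n-i}_c(W\setminus W')\cong H_i(W,W')\qquad(W'\subset W\subset X\text{ open}).
\end{equation}

\begin{definition}
For $F\in D^b(Y)$, with $\Pi$ ranging over the half-spaces of $Y$, put
\begin{align*}
o(F)&=\inf\{j:H^j_c(\Pi;F)\neq0\text{ for some }\Pi\},\\
c(F)&=\inf\{j:H^j_c(Y\setminus\Pi;F)\ne0\text{ for some }\Pi\}.
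\end{align*}
\end{definition}

The letters stand for ``open'' and ``closed''. By (\ref{eq-poincare}),
\begin{equation}\label{eq-oc}
o(\CC_\Omega)=n-p(\Omega),\qquad c(\CC_\Omega)=n-q(\Omega).
\end{equation}
Since $H^0_c(\Omega\setminus\Pi)=0$, we have $q(\Omega)\le n-1$.

\begin{lemma}\label{lem-wedge}
Let $F\in D^b(Y)$.\newline
(i) If $\Pi_0,\Pi_1$ are half-spaces, then $H^j_c(\Pi_0\cap\Pi_1;F)=0$ for $j<o(F)$.\newline
(ii) If $L\subset Y$ is an affine hyperplane, then $o(F|_L)\ge o(F)-1$.
\end{lemma}

\begin{proof}
(i): Write $\Pi_0=\{\ell_0<0\}$, $\Pi_1=\{\ell_1<0\}$, $W=\Pi_0\cap\Pi_1$ and $\ell_t=(1-t)\ell_0+t\ell_1$. Let
\[
T=\{(x,t)\in Y\times[0,1]:\ell_t(x)<0\}.
\]
Let $\widetilde F$ be the inverse image of $F$ on $T$, and $\tau:T\to[0,1]$ the projection. The set $W\times[0,1]$ is open in $T$; call its complement $T_0$. Each fibre of $T_0\to Y$ is empty or a half-open interval, so it has no cohomology with compact supports. By base change, $R\Gamma_c(T_0;\widetilde F)=0$. Therefore
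\[
H^j_c(W;F)\cong H_c^j(W\times[0,1];\widetilde F)\cong H^j_c(T;\widetilde F)\cong H^j([0,1];R\tau_!\widetilde F).
\]
The stalk of $R\tau_!\widetilde F$ at $t$ is $R\Gamma_c(\{\ell_t<0\};F)$. So the cohomology sheaves of $R\tau_!\widetilde F$ vanish in degrees $<o(F)$, and the same holds for its hypercohomology.

(ii): Every half-space of $L$ has the form $\Pi\cap L$. The sequence
\[
H^j_c(\Pi;F)\longrightarrow H^j_c(\Pi\cap L;F)\longrightarrow H^{j+1}_c(\Pi\setminus L;F)
\]
is exact, and $\Pi\setminus L$ is the disjoint union of two open sets to which (i) applies.
\end{proof}

\begin{lemma}\label{lem-box}
For $F,G\in D^b(X)$, the external product on $X\times X$ satisfies $o(F\boxtimes G)\ge o(F)+c(G)$.
\end{lemma}

\begin{proof}
If $\Pi''\subset\Pi'$ are half-spaces of $X$, the exact sequence
\[
H^{j-1}_c(X\setminus\Pi';G)\longrightarrow H^j_c(\Pi'\setminus\Pi'';G)\longrightarrow H^j_c(X\setminus\Pi'';G)
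\]
shows that the middle term vanishes for $j<c(G)$.

Consider a half-space $\{\ell(x)+\ell'(y)<0\}$ of $X\times X$. It is the directed union, over the finite sets of reals $t_1<\dots<t_m$, of the open sets
\[
S=\bigcup_{k=1}^m\Pi_k\times\Pi'_k,\qquad\Pi_k=\{\ell<t_k\},\quad\Pi'_k=\{\ell'<-t_k\}.
\]
The $\Pi_k$ increase and the $\Pi'_k$ decrease; put $\Pi'_{m+1}=\emptyset$. The open sets $S\cap(X\times\Pi'_k)$ form a finite filtration of $S$, with successive differences $\Pi_k\times(\Pi'_k\setminus\Pi'_{k+1})$. By the K\"unneth formula, $H^j_c(-;F\boxtimes G)$ vanishes on each difference for $j<o(F)+c(G)$. Hence it vanishes on $S$, and on the half-space.
\end{proof}

\begin{theorem}\label{th-tensor}
For $F,G\in D^b(X)$ we have $o(F\otimes G)\ge o(F)+c(G)-n$. In particular,
\[
H^j_c(X;F\otimes G)=0\qquad\text{for }j<o(F)+c(G)-n.
\]
\end{theorem}

\begin{proof}
The complex $F\otimes G$ is the restriction of $F\boxtimes G$ to the diagonal, which has codimension $n$. Apply Lemma \ref{lem-box}, then Lemma \ref{lem-wedge}(ii) $n$ times.
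\end{proof}

\begin{remark}
The cancellation along half-open intervals in Lemma \ref{lem-wedge} is familiar from the Fourier--Sato transformation (\cite{KS}, \S3.7). Theorem \ref{th-tensor} resembles the regularity bounds for tensor products of vector bundles in \cite{ES}, and the rule for sums of real $q$-convex functions (\cite{Pawlaschyk}, Theorem 3.10).
\end{remark}

\section{Flat dimension}

\begin{notation}
Fix a free resolution of $M$,
\[
\cdots\longrightarrow\A^{1\times r_2}\overset{\bullet P_2}{\longrightarrow}\A^{1\times r_1}\overset{\bullet P_1}{\longrightarrow}\A^{1\times r_0}\longrightarrow M\longrightarrow0,
\]
with $r_i=0$ for $i>n$. Let $\cF_M$ be the complex of sheaves with $\cF^{1\times r_i}$ in degree $-i$ and differentials $\bullet P_i$ (with $P_0=0$).
\end{notation}

Since $\cF$ is soft, for every open set $W$ we have
\begin{equation}\label{eq-tor}
H^{-i}_c(W;\cF_M)=\Tor_i^\A(\cF_c(W),M).
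\end{equation}

The lower bounds will come from the gradient and the partial gradients. Put $M_0=\A/(\partial_1,\dots,\partial_n)$. For a nonzero real linear form $\xi$, let $M_\xi$ be the quotient of $\A$ by the ideal generated by the derivatives along $\ker\xi$. Choose linear coordinates $(y,t)\in\RR^{n-1}\times\RR$ with $t=\xi(x)$. Let $\pi:\Omega\to\RR$ be the restriction of $\xi$, and put
\[
\Omega_t=\{y:(y,t)\in\Omega\},\qquad\cH_i=R^{n-1-i}\pi_!\CC_\Omega.
\]
The stalk of $\cH_i$ at $t$ is $H_c^{n-1-i}(\Omega_t)\cong H_i(\Omega_t)$.

Let $\cF$ be $\cE$ or $\cD'$, and let $\cF_\RR$ be the corresponding sheaf on $\RR$. With the Koszul resolutions, $\cF_{M_0}$ and $\cF_{M_\xi}$ are the shifted de Rham complexes of $d$ and of $d_y$. By the Poincar\'e lemma, they are quasi-isomorphic to $\CC_X[n]$ and $\xi^{-1}\cF_\RR[n-1]$. The projection formula and the softness of $\cH_i\otimes\cF_\RR$ then give
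\begin{equation}\label{eq-test}
\Tor^\A_i(\cF_c(\Omega),M_0)\cong H_i(\Omega),\qquad
\Tor^\A_i(\cF_c(\Omega),M_\xi)\cong\Gamma_c(\RR;\cH_i\otimes\cF_\RR).
\end{equation}
The last group is zero only if $\cH_i=0$, as one sees by multiplying a local section by a cutoff function.

\begin{theorem}\label{th-flat}
(1) For each of the four sheaves $\cF$, $\fd\cF_c(\Omega)\le p(\Omega)$.\newline
(2) $\fd\cD(\Omega)=\fd\cE'(\Omega)=p(\Omega)$.\newline
(3) $p(\Omega)$ is the largest degree in which $\Omega$, or one of its sections by an affine hyperplane, has nonzero homology.
\end{theorem}

\begin{proof}
(1) Let $\Pi$ be a half-space. By (\ref{eq-tor}) and Lemma \ref{lem-convex}(i), $H^j_c(\Pi;\cF_M)$ and $H^j_c(X;\cF_M)$ vanish for $j\ne0$, and the first embeds in the second for $j=0$. Hence $c(\cF_M)\ge0$. Theorem \ref{th-tensor} with $F=\CC_\Omega$ and $G=\cF_M$, together with (\ref{eq-oc}), gives $H^j_c(\Omega;\cF_M)=0$ for $j<-p(\Omega)$. By (\ref{eq-tor}), this is (1).

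(2), (3) Let $p'$ be the degree described in (3), and let $\cF$ be $\cE$ or $\cD'$. By (\ref{eq-test}) and (1), $p'\le\fd\cF_c(\Omega)\le p(\Omega)$. For $i>p'$, the outer terms of the exact sequence
\[
H_c^{n-1-i}(\Omega_t)\longrightarrow H_c^{n-i}(\Omega\cap\{\xi\ne t\})\longrightarrow H_c^{n-i}(\Omega)
\]
vanish. The group $H_i(\Omega\cap\{\xi<t\})$ is a direct summand of the middle term. Hence $p(\Omega)\le p'$.
\end{proof}

\section{Injective dimension vs.\ flat dimension}

\begin{notation}
In this section $q=q(\Omega)$, $P=P_{q+1}$, $r=r_q$ and $s=r_{q+1}$. We put
\[
B=\cE'(\Omega)^{1\times s}P\subset\cE'(\Omega)^{1\times r},\qquad V=\cF_c(X)\otimes_\A M=H^0_c(X;\cF_M).
\]
\end{notation}

By Lemma \ref{lem-pq} and Theorem \ref{th-flat}(1),
\begin{equation}\label{eq-vanish}
\Tor_{q+1}^\A(\cF_c(\Omega),M)=0.
\end{equation}
To dualize this we need information in degree $q$. For $G\in D^b(X)$ and a vector space $\Lambda$, with constant sheaf $\Lambda_X$, Verdier duality says that the functor $H^0_c(X;-)$ induces a bijection
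\begin{equation}\label{eq-verdier}
\Hom_{D^b(X)}(G,\Lambda_X[n])\cong\Hom_\CC(H^0_c(X;G),\Lambda).
\end{equation}
Let $\gamma:\cF_M\to V_X[n]$ correspond to the identity of $V$. Applying $H^{-q}_c(\Omega;-)$ to $\gamma$ gives a \emph{period map}
\[
\per:\Tor^\A_q(\cF_c(\Omega),M)\longrightarrow H^{n-q}_c(\Omega)\otimes V.
\]
By (\ref{eq-verdier}), it is natural with respect to $\A$-linear morphisms between the sheaves $\cF$.

\begin{lemma}\label{lem-period}
For each of the four sheaves $\cF$, the period map is injective.
\end{lemma}

\begin{proof}
Let $F$ be a cone of $\gamma$, and let $\Pi$ be a nonempty half-space. Both $R\Gamma_c(\Pi;\cF_M)$ and $R\Gamma_c(\Pi;V_X[n])$ are concentrated in degree $0$. In that degree $\gamma$ induces the natural map $\cF_c(\Pi)\otimes_\A M\to V$, which is injective by Lemma \ref{lem-convex}(i). So $o(F)\ge0$. Apply Theorem \ref{th-tensor}, this time with $G=\CC_\Omega$. It gives $H_c^{-q-1}(\Omega;F)=0$, and this group maps onto the kernel of $\per$.
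\end{proof}

\begin{lemma}\label{lem-closed}
(i) $B$ is weakly closed in $\cE'(\Omega)^{1\times r}$.\newline
(ii) $B\cap\cD(\Omega)^{1\times r}=\cD(\Omega)^{1\times s}P$.\newline
(iii) For every compact $K\subset\Omega$ there is a compact $K'\subset\Omega$ with the following property. If $\varphi\in B+\cD(\Omega)^{1\times r}$ is supported in $K$, then $\varphi-\theta\in B$ for some $\theta\in\cD(\Omega)^{1\times r}$ supported in $K'$.
\end{lemma}

\begin{proof}
(i): We take $\cF=\cD'$ and express the periods by differential operators. Let $\mathcal R^k$ be the space of differential operators of finite order, with smooth coefficients, from functions to $k$-forms on $X$. Composition with $d$ makes $\mathcal R^\bullet$ a complex. On principal symbols it induces the Koszul complex of $\eta_1,\dots,\eta_n$ over $\cE(X)[\eta_1,\dots,\eta_n]$. By induction on the order, $\mathcal R^\bullet$ is exact in degrees $<n$, and every $Q\in\mathcal R^n$ is congruent modulo $d\mathcal R^{n-1}$ to an operator of order $0$. It follows that $Q\in\mathcal R^n$ lies in $d\mathcal R^{n-1}$ whenever $\int Q\varphi=0$ for all $\varphi\in\cD(X)$.

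Let $f\in\cE(X)^{r_0}$ satisfy $P_1f=0$, and let $\lambda_f$ be the functional on $V$ induced by $\langle-,f\rangle$. Put $Q_0u=(uf)\,dx_1\wedge\dots\wedge dx_n$. Then $\int Q_0(vP_1)=0$ for all test rows $v$. By the preceding paragraph and the relations $P_{i+1}P_i=0$, we can find successively differential operators $Q_i$, from rows of length $r_i$ to $(n-i)$-forms, such that
\[
dQ_iv=Q_{i-1}(vP_i)\qquad(1\le i\le n).
\]
They define a morphism from $\cF_M$ to the shifted de Rham complex of currents, hence a morphism $\cF_M\to\CC_X[n]$ in $D^b(X)$. It induces $\lambda_f$ on $H^0_c(X;-)$, so it equals $\lambda_f\circ\gamma$ by (\ref{eq-verdier}). Thus, if $u\in\cE'(\Omega)^{1\times r}$ and $uP_q=0$, then $(1\otimes\lambda_f)\per[u]$ is the class of $Q_qu$ in $H_c^{n-q}(\Omega)$.

The $\lambda_f$ separate the points of $V$ by Lemma \ref{lem-classical}(ii). By Lemma \ref{lem-period} and Poincar\'e duality, $B$ is therefore the set of all $u$ such that
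\[
uP_q=0\quad\text{and}\quad\int Q_qu\wedge\alpha=0
\]
for every $f$ as above and every closed smooth $q$-form $\alpha$ on $\Omega$. These conditions are weakly closed.

(ii): By (\ref{eq-vanish}) for $\cF=\cC$, the map $\Tor^\A_q(\cD(\Omega),M)\to\Tor^\A_q(\cE'(\Omega),M)$ is injective. This is (ii).

(iii): We claim that there is a compact $K''\subset\Omega$ such that every element of $\cC_c(\Omega)^{1\times s}P$ supported in $K$ has the form $vP$ with $\supp v\subset K''$. Suppose not, and let $(L_\nu)$ be an exhaustion of $\Omega$ by compact sets. For each $\nu$ choose $u_\nu\in\cC_c(\Omega)^{1\times s}P$, supported in $K$, with no preimage supported in $L_\nu$.

The sequence $u=(u_\nu)$ defines a class in $\Tor^\A_q((\cC^\NN)_c(\Omega),M)$. By naturality, the $\nu$-th projection sends $\per[u]$ to $\per[u_\nu]=0$. Expanding $\per[u]$ in a basis of $H^{n-q}_c(\Omega)$ and using Lemma \ref{lem-convex}(ii), we obtain $\per[u]=0$. By Lemma \ref{lem-period}, $u_\nu=v_\nu P$ with all $v_\nu$ supported in one compact subset of $\Omega$. This contradiction proves the claim.

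Let $K'\subset\Omega$ be a compact neighbourhood of $K\cup K''$. Apply the claim to the image of $\varphi$ in $\cC_c(\Omega)^{1\times r}$. Using a cutoff function, represent the resulting $v$ by a row of distributions $\widetilde v$ supported in $K'$. Then $\theta=\varphi-\widetilde vP$ is smooth and supported in $K'$.
\end{proof}

For distributions, the next proof adapts H\"ormander's use of supports and singular supports for a single equation (\cite{Hormander}, \S10.7). It is arranged as a Mittag-Leffler argument, in the spirit of \cite{Palamodov71}.

\begin{lemma}\label{lem-upper}
(i) $\Ext_\A^{q+1}(M,\cE(\Omega))=0$.\newline
(ii) $\Ext_\A^{q+1}(M,\cD'(\Omega))=0$.
\end{lemma}

\begin{proof}
In both cases we must show that $\im(P\bullet)=\ker(P_{q+2}\bullet)$. By (\ref{eq-vanish}),
\begin{equation}\label{eq-exact}
\ker(\bullet P)=\im(\bullet P_{q+2})\quad\text{over }\cE'(\Omega)\text{ and over }\cD(\Omega).
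\end{equation}

(i): By Lemma \ref{lem-closed}(i) and the closed range theorem for Fr\'echet spaces, $\im(P\bullet)$ is closed. So it is the polar of $\ker(\bullet P)$, and this polar is $\ker(P_{q+2}\bullet)$ by (\ref{eq-exact}).

(ii): Choose an exhaustion $(K_j)_{j\ge1}$ of $\Omega$ by compact sets such that the interior of $K_{j+1}$ contains $K_j$ and the set $K_j'$ of Lemma \ref{lem-closed}(iii). Let $D_j$ be the Fr\'echet space of smooth rows of length $r$ supported in $K_j$. Let $C_j$ be the Banach space of continuous rows of length $r$ supported in $K_j$. By Lemma \ref{lem-closed}(i), $B$ meets each of these spaces in a closed subspace.

\emph{Claim.} Let $\varepsilon>0$, and let $w\in D'_{j+1}$ vanish on $B\cap D_{j+1}$. Then there is $\widetilde w\in D'_{j+2}$, vanishing on $B\cap D_{j+2}$, such that
\[
|w(\varphi)-\widetilde w(\varphi)|\le\varepsilon\|\varphi\|_{C^1}\qquad(\varphi\in D_j).
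\]

To prove this, consider the Fr\'echet space
\[
Y=\{(\varphi,\psi)\in C_j\times D_{j+2}:\varphi-\psi\in B\}.
\]
For $(\varphi,\psi)\in Y$, Lemma \ref{lem-closed}(iii) provides $\theta\in D_{j+1}$ with $\varphi-\theta\in B$. The resulting linear map $Y\to D_{j+1}/(B\cap D_{j+1})$ has a closed graph, so it is continuous. By the Hahn--Banach theorem there are $\mu\in C_j'$ and $w'\in D'_{j+2}$ such that, for all such triples $(\varphi,\psi,\theta)$,
\[
w(\theta)=\mu(\varphi)+w'(\psi).
\]
The triples $(0,\psi,0)$ show that $w'$ vanishes on $B\cap D_{j+2}$. The triples $(\varphi,0,0)$ show that $\mu$ vanishes on $B\cap C_j$. The triples $(\varphi,\varphi,\varphi)$ show that $w=\mu+w'$ on $D_j$.

Since $B$ is weakly closed, it is the polar of $N=\ker(P\bullet)\subset\cE(\Omega)^r$. Hence $\mu$ lies in the $\sigma(C_j',C_j)$-closure of the image of $N$ in $C'_j$. By the Mackey--Arens theorem, it also lies in the closure for uniform convergence on compact subsets of $C_j$. The set $\{\varphi\in D_j:\|\varphi\|_{C^1}\le1\}$ is relatively compact in $C_j$. So some $f\in N$ satisfies $|\mu(\varphi)-\langle\varphi,f\rangle|\le\varepsilon\|\varphi\|_{C^1}$ on $D_j$. The functional $\widetilde w=w'+\langle-,f\rangle$ proves the Claim.

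Now let $g\in\cD'(\Omega)^s$ satisfy $P_{q+2}g=0$. By (\ref{eq-exact}), the formula $\lambda(vP)=\langle v,g\rangle$ defines a linear functional on $\cD(\Omega)^{1\times s}P$. By Lemma \ref{lem-closed}(ii), the Fr\'echet space $B\cap D_j$ is the union over $l$ of the images under $\bullet P$ of the Fr\'echet spaces
\[
\{v\in\cD(\Omega)^{1\times s}:\supp v\subset K_l,\ vP\in D_j\}.
\]
By Baire's theorem and the open mapping theorem, one of these maps is onto and open. So $\lambda$ is continuous on $B\cap D_j$, and it has extensions $u_j\in D_j'$.

We choose these extensions inductively, starting from any $u_2$. Given $u_{j+1}$, let $u\in D'_{j+2}$ be any extension of $\lambda|_{B\cap D_{j+2}}$. Apply the Claim to $w=u|_{D_{j+1}}-u_{j+1}$ with $\varepsilon=2^{-j}$, and put $u_{j+2}=u-\widetilde w$. Then
\[
|u_{j+2}(\varphi)-u_{j+1}(\varphi)|\le2^{-j}\|\varphi\|_{C^1}\qquad(\varphi\in D_j).
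\]
Therefore $\lim u_j$ exists and is continuous on each $D_l$. It is an element $f\in\cD'(\Omega)^r$ such that $\langle vP,f\rangle=\langle v,g\rangle$ for all test rows $v$. That is, $Pf=g$.
\end{proof}

\begin{lemma}\label{lem-lower}
Let $E'$ be $\cE(\Omega)$ or $\cD'(\Omega)$, let $1\le k\le n-1$, and let $\xi\ne0$. If $\Ext^k_\A(M_0,E')=\Ext^k_\A(M_\xi,E')=0$, then $H_k(\Omega)=0$ and $H_k(\Omega,\Omega\cap\{\xi<b\})=0$ for all $b\in\RR$.
\end{lemma}

\begin{proof}
By de Rham's theorem $\Ext_\A^k(M_0,E')=H^k(\Omega)$, so $H_k(\Omega)=0$. For every interval $I$, the Leray spectral sequence of $\pi$ gives an exact sequence
\[
0\longrightarrow H^1_c(I;\cH_k)\longrightarrow H_c^{n-k}(\pi^{-1}(I))\longrightarrow\Gamma_c(I;\cH_{k-1})\longrightarrow0.
\]
Taking $I=\RR$ shows that $H^1_c(\RR;\cH_k)=0$. Now take $I=[b,\infty)$. The first term is a quotient of $H^1_c(\RR;\cH_k)$, hence zero. The middle term is $H_k(\Omega,\Omega\cap\{\xi<b\})$. To see that the last term vanishes, it suffices to show that a local section of $\cH_{k-1}$ which is nonzero at $t_0$ is nonzero at all nearby points. Indeed, the support of a section over $I$ is then open and closed in $I$, so it is compact only if it is empty.

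Near $t_0$, such a section has the form $t\mapsto[z]\in H_c^{n-k}(\Omega_t)$, where $z$ is a closed smooth $(n-k)$-form with compact support in $\Omega_{t_0}$. By Poincar\'e duality there is a closed smooth $(k-1)$-form $\alpha$ on $\Omega_{t_0}$ with $\int z\wedge\alpha=1$. Suppose that $z=d_y\beta_\nu$, with $\beta_\nu$ smooth and compactly supported in $\Omega_{t_\nu}$, for a strictly monotone sequence $t_\nu\to t_0$ $(\nu\ge1)$.

Choose $\chi_\nu\in\cD(\Omega_{t_0})$ equal to $1$ on $\supp z$, and equal to $1$ on any given compact subset of $\Omega_{t_0}$ for large $\nu$. Choose real $g_\nu\in\cD(\RR)$ with $\int g_\nu^2=1$, with disjoint supports tending to $t_0$, and with $\supp\beta_\nu\times\supp g_\nu\subset\Omega$. Put $a_\nu=\nu\|g_\nu\|_{C^\nu}$ and
\[
f=\sum_\nu a_\nu\,g_\nu(t)\,d_y(\chi_\nu\alpha).
\]
This sum is locally finite in $\Omega$. Near a point with $t\ne t_0$ almost all $g_\nu$ vanish, and near a point of $\Omega$ with $t=t_0$ almost all $d_y(\chi_\nu\alpha)$ vanish. So $f$ is a smooth $d_y$-closed $k$-form on $\Omega$.

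Since $\Ext_\A^k(M_\xi,E')=0$, we have $f=d_yu$ for some $u$ with distribution coefficients. Two integrations by parts give
\[
\int g_\nu z\wedge u\wedge dt=\pm\int g_\nu\beta_\nu\wedge f\wedge dt=\pm a_\nu\int z\wedge\chi_\nu\alpha=\pm a_\nu.
\]
The forms $g_\nu z$ are supported in one compact subset of $\Omega$. So the left side is $O(\|g_\nu\|_{C^m})$ for some fixed $m$. This contradicts the choice of $a_\nu$.
\end{proof}

\begin{theorem}\label{th-main}
Let $\Omega\subset\RR^n$ be any nonempty open set. Let $(E,E')$ be one of the dual pairs $(\cD(\Omega),\cD'(\Omega))$ and $(\cE'(\Omega),\cE(\Omega))$.\newline
(1) $\id E'=q(\Omega)$. Moreover, $\Ext_\A^{q(\Omega)}(M,E')\ne0$ for $M=M_0$ or for one of the modules $M=M_\xi$.\newline
(2) $\fd E=\id E'$ if $H_{q(\Omega)}(\Omega)\neq0$, and $\fd E=\id E'-1$ otherwise.\newline
(3) The following conditions are equivalent:\newline
\hspace*{1em}(i) $E$ is flat;\newline
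\hspace*{1em}(ii) $E'$ is $1$-injective and $H_1(\Omega)=0$;\newline
\hspace*{1em}(iii) $\Omega$ and its hyperplane sections have no homology in positive degrees.
\end{theorem}

\begin{proof}
(1) Lemma \ref{lem-upper} holds for every finitely generated $M$, so $\id E'\le q$ by Baer's criterion. If $q=0$, then $\Hom_\A(M_0,E')\ne0$, since it contains the constants. If $q\ge1$, the second assertion follows from Lemma \ref{lem-lower} with $k=q$ and the definition of $q(\Omega)$. Hence $\id E'=q$.

(2) This follows from (1), Theorem \ref{th-flat}(2) and Lemma \ref{lem-pq}.

(3) By (2), $E$ is flat exactly when $q=0$, or $q=1$ and $H_1(\Omega)=0$. Since $q=0$ implies $H_1(\Omega)=0$, this is (ii). The equivalence with (iii) is Theorem \ref{th-flat}(2),(3).
\end{proof}

We now read the injective dimension on the boundary.

\begin{lemma}\label{lem-pairs}
If $U'\subset U$ are open and convex, then $H_i(\Omega\cap U,\Omega\cap U')=0$ for $i>q(\Omega)$.
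\end{lemma}

\begin{proof}
A pair of convex sets has no relative homology in positive degrees. So $o(\CC_{U\setminus U'})\ge n$ by (\ref{eq-poincare}). Apply Theorem \ref{th-tensor} with $F=\CC_{U\setminus U'}$ and $G=\CC_\Omega$, and use (\ref{eq-poincare}) again.
\end{proof}

\begin{corollary}\label{cor-local}
Let $m\ge0$. Then $\id\cD'(\Omega)\le m$ if and only if every point of $\partial\Omega$ has an open neighbourhood $W$ such that $\id\cD'(\Omega\cap W)\le m$. The same holds for $\cE$.
\end{corollary}

\begin{proof}
For necessity take $W=X$. Conversely, assume the local condition. By Theorem \ref{th-main} it says that $q(\Omega\cap W)\le m$, and we must prove that $q(\Omega)\le m$.

Call a pair $(U,U')$ of convex open sets, with $U'\subset U$, \emph{good} if $H_i(\Omega\cap U,\Omega\cap U')=0$ for $i>m$. Goodness is transitive and passes to increasing unions of pairs. By (\ref{eq-poincare}) it depends only on $\Omega\cap(U\setminus U')$. By Lemma \ref{lem-pairs} applied to $\Omega\cap W$, a pair is good if $U\setminus U'$ lies in one of the sets $W$. Likewise it is good if $U\setminus U'$ lies in a ball which is contained in $\Omega$ or disjoint from $\Omega$.

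Let $\BB_\rho$ denote the open balls about a fixed centre, and fix $R>0$. By compactness there is $\eta>0$ such that $(U,U')$ is good whenever $U\subset\BB_R$ and $U\setminus U'$ has diameter $<\eta$. Let $0<\rho'<\rho''<R$. Choose
\[
R=\rho_0>\rho_1>\dots>\rho_N=\rho''>\rho_{N+1}\ge\rho'
\]
so closely spaced that $\BB_{\rho_k}\setminus\Pi$ has diameter $<\eta$ for every half-space $\Pi\supset\BB_{\rho_{k+2}}$. Put $U_0=\BB_R$. Suppose that $k<N$, that $(\BB_R,U_k)$ is good, and that $\BB_{\rho_{k+1}}\subset U_k\subset\BB_{\rho_k}$. Take finitely many half-spaces containing $\BB_{\rho_{k+2}}$ whose intersection lies in $\BB_{\rho_{k+1}}$, and intersect $U_k$ with them one at a time. Each step removes a set of diameter $<\eta$, so we obtain a set $U_{k+1}$ with the same properties. In the end $(\BB_R,U_N)$ is good and $\BB_{\rho'}\subset U_N\subset\BB_{\rho''}$.

Taking $\rho''<\eta/2$ shows that $(\BB_R,\emptyset)$ is good. Taking an increasing union of such sets $U_N$ shows that $(\BB_R,\BB_\rho)$ is good for $\rho<R$. Letting $R\to\infty$, we see that $(X,\emptyset)$ is good and that $(X,\BB)$ is good for every open ball $\BB$. A nonempty half-space is an increasing union of balls, so $q(\Omega)\le m$.
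\end{proof}

\begin{corollary}\label{cor-curvature}
Let $\Omega$ be bounded with smooth boundary. Let $\kappa$ be the largest number of negative principal curvatures at a point of $\partial\Omega$, those of a ball being positive. Then $\id\cD'(\Omega)=\id\cE(\Omega)=\kappa$. In particular, $\cD(\Omega)$ and $\cE'(\Omega)$ are flat if and only if $\kappa\le1$ and $H_1(\Omega)=0$.
\end{corollary}

\begin{proof}
By Theorem \ref{th-main} it suffices to show that $q(\Omega)=\kappa$. For almost every affine function $\ell$, the restriction $\ell|_{\partial\Omega}$ is a Morse function with $0$ as a regular value. By Morse theory on manifolds with boundary, $\overline\Omega$ is then obtained up to homotopy from $\overline\Omega\cap\{\ell\le0\}$ by attaching cells. They correspond to the critical points at which $\ell$ is positive and increases inwards. The dimension of such a cell is the number of negative principal curvatures at the point. So $H_i(\Omega,\Omega\cap\{\ell<0\})=0$ for $i>\kappa$. Since $\Omega$ is bounded, every $\Omega\cap\Pi$ is an increasing union of such sets $\Omega\cap\{\ell<0\}$. Hence $q(\Omega)\le\kappa$.

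Let $\kappa\ge1$. Near a suitable boundary point, $\Omega=\{t<g(y,z)\}$ in affine coordinates $(y,z,t)\in\RR^\kappa\times\RR^{n-1-\kappa}\times\RR$, where $g(0)=0$, $dg(0)=0$ and $g(y,0)>0$ for small $y\ne0$. Take $\varepsilon>0$ small. Choose $\tau>0$ with $2\tau<g(y,0)$ for $|y|=\varepsilon/2$, and then $\eta\in(0,\varepsilon)$ with $g(0,z)<\tau$ for $|z|<\eta$. Put
\[
U=\{|y|<\varepsilon,\ |z|<\eta,\ |t|<\varepsilon\},\qquad U'=U\cap\{t>\tau\}.
\]
The set $\Omega\cap U$ is contractible. The set $\Omega\cap U'$ contains the sphere $\{|y|=\varepsilon/2,\ z=0,\ t=2\tau\}$ and does not meet $\{y=0\}$, so its reduced homology in degree $\kappa-1$ is nonzero. Thus $H_\kappa(\Omega\cap U,\Omega\cap U')\ne0$, and $q(\Omega)\ge\kappa$ by Lemma \ref{lem-pairs}.
\end{proof}

The last example shows that the existence of a partially convex exhaustion function is not necessary for vanishing. It is modelled on Reisner's ring, whose depth depends on the characteristic \cite{Reisner}.

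\begin{example}\label{ex-reisner}
Consider the triangulation of the real projective plane with vertices $1,\dots,6$. For a face $\sigma$, let $L_\sigma\subset\RR^6$ be spanned by the basis vectors indexed by $\sigma$. Put $\Sigma=\bigcup L_\sigma$ and $\Omega=\RR^6\setminus\Sigma$. Then $\id\cD'(\Omega)=\id\cE(\Omega)=2$, but $\Omega$ has no exhaustion function whose Hessian has everywhere at most two nonpositive eigenvalues.
\end{example}

\begin{proof}
Let $\mathbf k$ be a field. The incidence numbers of the dual cell decomposition define a complex of sheaves $G$ with $G^j=\bigoplus_{|\sigma|=3-j}\mathbf k_{L_\sigma}$ $(j=0,1,2)$. Its stalk at a nonzero point of $\Sigma$ is the cochain complex of a closed dual cell. Its stalk at $0$ is the cochain complex of the projective plane. For any half-space $\Pi$, the cohomology with compact supports of $L_\sigma\setminus\Pi$ vanishes outside degree $|\sigma|$. So $H^j_c(X\setminus\Pi;G)=0$ for $j\ne3$, and $H^3_c(X;G)\ne0$.

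For $\mathbf k=\CC$, the complex $G$ is a resolution of $\CC_\Sigma$. The exact sequence $0\to\CC_\Omega\to\CC_X\to\CC_\Sigma\to0$ then gives $c(\CC_\Omega)=4$, that is, $q(\Omega)=2$.

For $\mathbf k=\mathbb F_2$, the cohomology sheaf of $G$ in degree $0$ is still $\mathbf k_\Sigma$, but in degree $1$ it is $\mathbf k_{\{0\}}$. Since $H^1_c(X;G)=0$, this forces $H^2_c(\Sigma;\mathbb F_2)\neq0$. Hence $H_3(\Omega;\mathbb F_2)\cong H^3_c(\Omega;\mathbb F_2)\ne0$. By Morse theory, an exhaustion function as in the statement would give $\Omega$ the homotopy type of a complex of dimension at most $2$, which is impossible.
\end{proof}

\section{Concluding remarks}

For $n\ge3$, a single operator can be surjective on $\cE(\Omega)$ without being surjective on $\cD'(\Omega)$ (\cite{Hormander}, Ch.~X); this does not happen for $n=2$ \cite{Kalmes}. Such an operator has a dense, non-closed image in $\cD'(\Omega)$, while its transpose has a closed image in $\cD(\Omega)$. So $(\cD(\Omega),\cD'(\Omega))$ can fail to be $(\mathcal K)$. By Theorem \ref{th-main}, the difference between functions and distributions disappears when all systems are considered together. The conclusions of \cite{Bourles} hold for this pair on every open set, and they extend to all degrees. The gap between the injective and the flat dimension is decided by the single group $H_{q(\Omega)}(\Omega)$. For instance, an open subset of the plane gives flat modules exactly when its components are simply connected, and injective ones exactly when they are convex.

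Two questions are not settled here. One is the characterization, asked for in \cite{Bourles}, of the pairs which are $(\mathcal K)$. The other is the injective dimension of the module of hyperfunctions on an arbitrary open set.

\end{document}
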